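# Instability of partial synchrony in weakly coupled QIF networks with slow spike-triggered adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networks of quadratic integrate-and-fire (QIF) neurons, quadratic spike-frequency adaptation (QSFA) narrows the distribution of firing rates and promotes collective oscillations. We ask whether such oscillations are stable when adaptation is driven by the neurons' actual spikes. We consider an infinite, noiseless population with weak coupling, weak heterogeneity, and adaptation much slower than the phase dynamics, and we study rhythms whose frequency is close to that of the neurons. For symmetric unimodal inputs of bounded range and a small synaptic phase lag, we prove that every such periodic state is linearly unstable, at each coupling between the QSFA synchronization threshold and the onset of complete locking. This holds at any adaptation strength, and it covers the whole range of partial locking of the network without adaptation. For Lorentzian inputs truncated far in the tails, instability holds at any attractive phase lag once the coupling exceeds an explicit bound. The cause is an accumulation of neurons at the edges of the locking range, which does not occur with QSFA.

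## I. Introduction

Large populations of heterogeneous QIF neurons obey exact, low-dimensional firing rate equations [1,2]. The reduction generally fails when each neuron carries its own adaptation current, so mean-field models of spike-frequency adaptation (SFA) usually replace these currents by their average [3]. Pietras, Clusella and Montbrió [4] kept them neuron-specific by choosing a special law, QSFA, in which adaptation is driven by the neuron's net input. Their exact equations show that adaptation of strength $\beta$ divides the heterogeneity by $1+\beta$, which favors collective oscillations. Ordinary SFA also narrows the distribution of firing rates, and they suggest that it should enhance synchronization too.

The two laws differ, however, once a rhythm is present. Neurons locked to the rhythm fire at the same rate. If adaptation is driven by spikes, they all receive the same mean adaptation, while the unlocked neurons continue to be drawn toward them. Under QSFA, locked and unlocked neurons are treated alike. This raises a question: *is a partially locked rhythm stable against the redistribution of firing frequencies that it causes?*

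We show that it is not, for weak coupling, sufficiently slow adaptation, and the input distributions and phase lags specified in Theorems 1 and 2. The rhythms concerned are the partially locked states of the Kuramoto model [5]. Without adaptation, for smooth symmetric unimodal frequency distributions, these states have no growing mode [6,7]. Spike-triggered adaptation adds a logarithmic singularity to their characteristic equation, and this produces a growing mode even when very few neurons are unlocked. The theorems apply to the spiking network itself.

Section II defines the network and describes how adaptation reshapes its firing frequencies. Section III gives the characteristic equation, and Section IV states and proves the instability. Section V compares the results with earlier work. The appendices justify the slow limit and construct the partially locked states.

## II. Populations of heterogeneous QIF neurons with spike-triggered adaptation

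We use the model of Ref. [4], with the spike train as the source of adaptation:

$$
\dot V_j=V_j^2+I_j-a_j,\qquad \tau_a\dot a_j=-a_j+\beta\sum_l\delta(t-t_j^l). \tag{1}
$$

At the spike times $t_j^l$, the voltage reaches $+\infty$ and is reset to $-\infty$. We choose units in which a reference neuron fires with period $2\pi$, and set

$$
\beta=\pi b,\qquad I_j=\tfrac14+\tfrac b2+\tfrac\varepsilon2\,[x_j+s(t)],\qquad s(t)=2\pi\Big\langle\sum_l\kappa(t-t^l)\Big\rangle . \tag{2}
$$

Brackets denote the average over an infinite population. The inputs $x$ have a bounded density $g$ supported in $[-m,m]$. The gain $b>0$ is fixed: slow adaptation divides the slope of the f-I curve by $1+b$.

The synaptic kernel $\kappa\in C^2(\mathbb R)$ has compact support in $[0,\infty)$. It defines a coupling strength $K>0$ and a phase lag $\alpha$ by

$$
Ke^{-i\alpha}=-i\hat\kappa(1),\qquad \hat\kappa(n)=\int\kappa(t)e^{-int}dt. \tag{3}
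$$

We assume attractive coupling, $|\alpha|<\pi/2$. For example, a short symmetric inhibitory pulse delayed by a quarter period has $\alpha=0$.

Put $V=-\frac12\cot(\phi/2)$, $w=x-(2a-b)/\varepsilon$ and $\mu=1/(\varepsilon\tau_a)$. Then Eqs. (1) become, exactly,

$$
\dot\phi=1+\varepsilon(1-\cos\phi)(w+s),\qquad 
\dot w=\mu\Big[\varepsilon(x-w)+b-2\pi b\sum_l\delta(t-t^l)\Big], \tag{4}
$$

with spikes at $\phi\in2\pi\mathbb Z$. Weak coupling and slow adaptation mean that $\varepsilon$ and $\mu$ are small. No relation between them is required.

### A. Periodic states and their stability

A *periodic state* consists of a continuous $T$-periodic input $s$ and a probability distribution of solutions of Eqs. (4), defined for all times and each with bounded $w$. The distribution is invariant under the time shift by $T$, has $x$-marginal $g$, and reproduces $s$ through Eq. (2). Individual neurons need not be periodic.

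We write $\omega=2\pi/T=1+\varepsilon\varpi$ and consider $|\varpi|\le M$, with $M$ arbitrary but fixed. For large $M$, this includes the asynchronous state and every rhythm to which some neuron is locked one-to-one.

A phase perturbation $\xi$ shifts the spike $t^l$ by $-\xi(t^l)$. The linearized network is therefore

$$
\begin{aligned}
\dot\xi&=\varepsilon\sin\phi\,(w+s)\,\xi+\varepsilon(1-\cos\phi)(\delta w+\delta s),\\
\delta w(t)&=2\pi b\,\varepsilon\mu^2\sum_{t^l<t}e^{-(t-t^l)/\tau_a}\xi(t^l),\\
\delta s(t)&=2\pi\Big\langle\sum_l\kappa'(t-t^l)\,\xi(t^l)\Big\rangle .
\end{aligned} \tag{5}
$$

Shifting the jumps of $w$ gives no further term, because $1-\cos\phi$ vanishes at a spike. We call $\lambda$ a *collective Floquet exponent* if Eqs. (5) have a solution in which $e^{-\lambda t}\delta s$ is nonzero and $T$-periodic and $e^{-\lambda t}\xi$ is uniformly bounded.

For a single neuron with prescribed input, the sum of the two Lyapunov exponents is

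$$
\chi=\lim_{t\to\infty}\frac{\log G(t,0)}t-\frac1{\tau_a},\qquad G(t,t')=\exp\int_{t'}^t\varepsilon\sin\phi\,(w+s)\,dt''. \tag{6}
$$

We call a state *unstable at rate $c\varepsilon$* if at least one of the following holds:

- **(i)** A positive fraction of the neurons have $\chi>c\varepsilon$.
- **(ii)** There is a collective Floquet exponent with $\operatorname{Re}\lambda>c\varepsilon$.

Case (i) accounts for states in which neurons are placed at a repelling phase. Case (ii) is the one of interest.

### B. Effect of adaptation on the distribution of firing frequencies

We first describe the limit $\varepsilon,\mu\to0$, which Appendix A justifies. Let $\hat s_n$ be the Fourier coefficients of $s$, with the time origin chosen so that $\hat s_1=ik$ and $k\ge0$. Define

$$
\theta=\phi-\omega t,\qquad y=w+\hat s_0-\varpi,\qquad x_0=\hat s_0-(1+b)\varpi .
$$

In the slow time $\sigma=\varepsilon t$, the detuning $y$ is frozen, and averaging gives the usual phase equation [8],

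$$
d\theta/d\sigma=y-k\sin\theta . \tag{7}
$$

Its mean velocity is $\Omega(y)=0$ for $|y|\le k$, and $\Omega(y)=\operatorname{sgn}(y)\sqrt{y^2-k^2}$ otherwise. Adaptation balances the firing rate when

$$
y+b\,\Omega(y)=x+x_0 . \tag{8}
$$

This equation has a unique solution $y=y_*(x)$. The frequencies of the unlocked neurons then have the density

$$
n(\Omega)=g(y+b\Omega-x_0)\Big(b+\frac\Omega y\Big),\qquad y=\operatorname{sgn}(\Omega)\sqrt{k^2+\Omega^2}. \tag{9}
$$

For $b=0$ and $k>0$, this density vanishes at $\Omega=0$. That is the familiar dip on either side of the locked cluster [5]. QSFA of the same gain replaces Eq. (8) by $(1+b)y=x+x_0$, so it only rescales $g$ and keeps the dip.

Spike-triggered adaptation fills the dip:

$$
n(0^\pm)=b\,g_\pm,\qquad g_\pm=g(\pm k-x_0).
$$

This is Ermentrout's linearization of a square-root f-I curve by adaptation [9], acting here at the two edges of the locking range.

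## III. Characteristic equation with spike-triggered adaptation

In the limit, locked neurons sit at the sink of Eq. (7), and unlocked neurons follow its invariant density. The mean of $e^{i\theta}$ at detuning $y$ is

$$
z=\frac{\Gamma+iy}{k},\qquad 
\Gamma=\begin{cases}\sqrt{k^2-y^2},&|y|\le k,\\ -i\,\Omega(y),&|y|>k,\end{cases} \tag{10}
$$

with $z=0$ if $k=0$. Evaluating $z$ and $\Gamma$ at $y_*(x)$, we obtain the self-consistency equation

$$
k=Ke^{-i\alpha}Z,\qquad Z=\int z\,g\,dx. \tag{11}
$$

For $\operatorname{Re}\Lambda>0$, write $P^*(\Lambda)=\overline{P(\bar\Lambda)}$ and define

$$
P_j(\Lambda)=\int\frac{z^j g\,dx}{\Lambda+\Gamma},\qquad
E=\Big(1-\tfrac K2e^{-i\alpha}P_0\Big)\Big(1-\tfrac K2e^{i\alpha}P_0^*\Big)-\tfrac{K^2}4P_2P_2^* . \tag{12}
$$

The function $E$ is the stability determinant of Refs. [6,7,10], evaluated on the detunings (8). It is holomorphic and tends to $1$ as $\Lambda\to+\infty$. Appendix A proves that it governs the spiking network in the following sense.

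**Lemma.** *Fix $\kappa,b,g,M$. Take a sequence of periodic states with $\varepsilon,\mu\to0$ and $\operatorname{ess\,sup}\chi\le o(\varepsilon)$. Along a subsequence, $(k,x_0)$ converges to a solution of Eq. (11). Every zero $\Lambda$ of the corresponding $E$ with $\operatorname{Re}\Lambda>0$ is a limit of numbers $\lambda/\varepsilon$, where the $\lambda$ are collective Floquet exponents of these states.*

For $k>0$ and real $\Lambda$, the determinant simplifies. Equation (10) gives $k(1+z^2)=2z\Gamma$, and so, by Eq. (11),

$$
\frac{e^{i\alpha}}K-\frac{P_0+P_2}2=\frac1k\int z\Big(1-\frac{\Gamma}{\Lambda+\Gamma}\Big)g\,dx=\frac\Lambda kP_1 .
$$

Hence $E=K^2\big(|\Lambda P_1/k+P_2/2|^2-|P_2/2|^2\big)$, that is,

$$
E(\Lambda)=\frac{K^2\Lambda}{k^2}\Big[\Lambda|P_1|^2+k\operatorname{Re}\big(P_1\bar P_2\big)\Big]. \tag{13}
$$

## IV. Collective dynamics of populations of QIF neurons with spike-triggered adaptation

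For given $\kappa$, $b$ and $g$, we are concerned with the following statement.

**(U)** *For every $M$ there is $c>0$ such that, whenever $\varepsilon,\mu<c$, every periodic state with $|\varpi|\le M$ is unstable at rate $c\varepsilon$.*

**Theorem 1.** *Let $b>0$. Let $g$ be even, supported on $[-m,m]$, and continuous, positive and nonincreasing on $[0,m)$. Put*

$$
K_0=\frac2{\pi g(0)},\qquad \frac1{K_1}=\int_{-1}^1\sqrt{1-u^2}\,g(mu)\,du . \tag{14}
$$

*If $K_0/(1+b)<K<K_1$, there is $\alpha_0>0$ such that (U) holds for every kernel with strength $K$ and lag $|\alpha|<\alpha_0$.*

*If $\alpha=0$ and $K_0<K<K_1$, then for large $M$ and all sufficiently small $\varepsilon,\mu$ there are partially locked periodic states for which (i) fails, and hence (ii) holds.*

Here $K_0$ and $K_1$ are the thresholds for partial and complete locking without adaptation, and $K_0/(1+b)$ is the synchronization threshold with QSFA.

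**Theorem 2.** *Let $b,\Delta>0$ and $K_0=2\Delta/\cos\alpha$. Suppose that either*

- *$\alpha=0$ and $K>K_0/(1+b)$, or*
- *$|\alpha|<\pi/2$ and $K\ge(1+b)K_0$.*

*Then, for every sufficiently large $m$, (U) holds for the Lorentzian of half-width $\Delta$ conditioned on $|x|\le m$.*

For comparison, take the full Lorentzian with QSFA. The same averaging and the Ott–Antonsen ansatz [2] give

$$
\frac{d|Z|}{d\sigma}=\Big[\frac K2\cos\alpha\,\big(1-|Z|^2\big)-\frac\Delta{1+b}\Big]|Z| ,
$$

which has a stable rhythm for every $K>K_0/(1+b)$.

To prove (U), it suffices to show that **for every solution of Eq. (11), $E$ has a zero with positive real part**. Indeed, if (U) failed, counterexamples with $c\to0$ would contradict the Lemma. We establish this property in Sections IV A–C. Equations (8)–(13) also make sense for the full Lorentzian, which we use in the calculations. The existence statement is proved in Appendix B.

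### A. Zero phase lag

Let $\alpha=0$ and $K_0/(1+b)<K<K_1$. Let $g$ be as in Theorem 1, or Lorentzian with $m=K_1=\infty$.

If $k=0$, then $P_2=0$ and $\Gamma=-i(x+x_0)/(1+b)$. Changing $x_0$ only translates the zeros of each factor of $E$ vertically, so take $x_0=0$. For $\Lambda>0$, $P_0$ is real, with limits $\pi(1+b)g(0)>2/K$ at zero and $0$ at infinity. It therefore takes the value $2/K$, and $E$ has a positive zero. This is the homogenization effect of Ref. [4].

Now let $k>0$. As a function of $u=x+x_0$, the quantity $S_b(u)=\operatorname{Im}z$ is odd, and it is positive for $u>0$. Thus

$$
\operatorname{Im}Z=\int_0^\infty S_b(u)\,[g(u-x_0)-g(u+x_0)]\,du. \tag{15}
$$

For $x_0>0$, the bracket is nonnegative and has integral $\int_{-x_0}^{x_0}g>0$. So $\operatorname{Im}Z$ has the sign of $x_0$, and Eq. (11) forces $x_0=0$. The real part of Eq. (11) reads

$$
\frac1K=\int_{-1}^1\sqrt{1-u^2}\,g(ku)\,du .
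$$

The right side is nonincreasing in $k$, so $K<K_1$ implies $k<m$. In particular, $g_\pm=g(k)>0$.

By symmetry, $P_1$ is real for $\Lambda>0$, and

$$
kP_1(\Lambda)=\int_{-k}^k\frac{\Gamma}{\Lambda+\Gamma}\,g\,dx-2\int_0^\infty\frac{(y-\Omega)\,\Omega}{\Lambda^2+\Omega^2}\,n(\Omega)\,d\Omega . \tag{16}
$$

The first integral is at most $1$. In the second, $(y-\Omega)n(\Omega)$ tends to $kb\,g(k)>0$ as $\Omega\downarrow0$. That integral therefore diverges logarithmically as $\Lambda\downarrow0$, and $P_1\to-\infty$. On the other hand, $\Lambda P_1\to Z>0$ as $\Lambda\to\infty$. Hence $P_1$ has a positive zero, and by Eq. (13) so does $E$.

Equation (16) also explains the mechanism. At $\Lambda=0$, its right side is $1-\int\Omega'(y)g\,dx$. This is the derivative of the population's mean frequency with respect to the frequency of the rhythm, at frozen adaptation. When the rhythm speeds up, the unlocked neurons slow down. Coupling with zero lag conserves the mean frequency, so the locked neurons must speed up further. Once the dip is filled, this feedback has infinite static gain.

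### B. Arbitrary phase lag

Let $g$ be Lorentzian and $K\ge(1+b)K_0$. If $k=0$, then $P_0=[\Lambda+(\Delta-ix_0)/(1+b)]^{-1}$. So $E$ has a zero with real part $\frac K2\cos\alpha-\Delta/(1+b)>0$.

Let $k>0$, and put $L=\log(1/\Lambda)$ with $\Lambda\downarrow0$. Suppose $f$ is real, integrable, and Lipschitz near zero on each side. Then $\int f\,d\Omega/(\Lambda-i\Omega)$ has real part $\frac\pi2[f(0^+)+f(0^-)]+o(1)$ and imaginary part $[f(0^+)-f(0^-)]L+O(1)$.

We apply this to the unlocked neurons, for which $z$ is imaginary and tends to $\pm i$ at the edges. For the locked neurons we substitute $x+x_0=k\sin\theta$ and write $\tilde g=g(k\sin\theta-x_0)$. With all $\theta$-integrals taken over $(-\pi/2,\pi/2)$,

$$
\begin{aligned}
\operatorname{Re}P_1&=-b(g_++g_-)L+O(1), &
\operatorname{Im}P_1&\to\textstyle\int\tilde g\sin\theta\,d\theta+\frac\pi2b(g_+-g_-),\\
\operatorname{Im}P_2&=-b(g_+-g_-)L+O(1), &
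\operatorname{Re}P_2&\to\textstyle\int\tilde g\cos2\theta\,d\theta-\frac\pi2b(g_++g_-).
\end{aligned}
$$

Equation (13) gives $E=-(bK^2/k)\,\Lambda L\,[H+o(1)]$, where

$$
H=\int\tilde g\,\big[(g_++g_-)\cos2\theta+(g_+-g_-)\sin\theta\big]d\theta-2\pi b\,g_+g_- .
$$

Since $E\to1$ at infinity, it suffices to prove $H>0$.

Write $\tilde g=\Delta/(\pi Q)$, with $Q=\Delta^2+(k\sin\theta-x_0)^2$. The bracket in the integrand equals

$$
\frac{2\pi}{\Delta}\,g_+g_-\big[(2\Delta^2+2x_0^2+k^2)\cos^2\theta-Q\big].
$$

The real part of Eq. (11) is $\int\tilde g\cos^2\theta\,d\theta=\cos\alpha/K$. Consequently,

$$
H=2\pi g_+g_-\Big[(2\Delta^2+2x_0^2+k^2)\frac{\cos\alpha}{K\Delta}-1-b\Big]. \tag{17}
$$

To bound the first term, let $\zeta$ be the value of $Z$ at the same $(k,x_0)$ but with $b=0$, and put $r=|\zeta|$. For $b=0$, $z$ is the boundary value of the root of $2iuz+k(1-z^2)=0$ that maps $\operatorname{Im}u>0$ holomorphically into the unit disk. Poisson's formula then gives $0<r<1$ and

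$$
\Delta-ix_0=\tfrac k2\big(\zeta^{-1}-\zeta\big).
$$

Only locked neurons contribute to $\operatorname{Re}Z$, so $\operatorname{Re}\zeta=\operatorname{Re}Z=k\cos\alpha/K$. Taking the real part and the modulus of the last display, we find

$$
\Delta=\frac{k^2\cos\alpha}{2K}\,\frac{1-r^2}{r^2},\qquad \Delta^2+x_0^2\ge\frac{k^2(1-r^2)^2}{4r^2}. \tag{18}
$$

The first term in the bracket of Eq. (17) is therefore at least $(1+r^4)/(1-r^2)$.

For $u>k$, Eq. (8) gives $k<y\le u$, and $y-\Omega(y)$ decreases in $y$. Hence $S_b(u)\ge S_0(u)$ for all $u>0$. Equation (15) now implies $r\le|Z|=k/K$. The first of Eqs. (18) then gives

$$
\frac1{1-r^2}\ge\frac K{K_0}\ge1+b .
$$

Thus $H>0$.

### C. Small lags and truncated inputs

It remains to show that the property just proved survives a small change of $\alpha$ or a distant truncation of the Lorentzian. Otherwise, there would be a sequence of perturbed problems converging to the unperturbed one, each with a solution $(k,x_0)$ for which $E$ has no zero in the right half-plane.

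We always have $k\le K$. If $k=0$, we may take $x_0=0$ as before. If $k>0$, the real part of Eq. (11) gives

$$
\sup_{|u|\le K}g(u-x_0)\ge\frac{2\cos\alpha}{\pi K},
$$

which bounds $x_0$ uniformly along the sequence. So a subsequence of $(k,x_0)$ converges. By dominated convergence, the limit solves the unperturbed Eq. (11), and $E$ converges locally uniformly. The limiting $E$ has a zero in the right half-plane, which contradicts Hurwitz's theorem. This proves (U) in both theorems. ∎

### D. Range and strength of the instability

For $\alpha=0$, the interval in Theorem 1 is optimal for the limiting equations. If $K\le K_0/(1+b)$, the solution $k=0$ has $\operatorname{Re}P_0<2/K$, so $E\ne0$ in the right half-plane.

If $K\ge K_1$, there is a completely locked solution, with $k\ge m$. For it,

$$
E=\big[1-\tfrac K2(P_0+P_2)\big]\big[1-\tfrac K2(P_0-P_2)\big].
$$

In the right half-plane, $\frac12|P_0+P_2|<\int\tilde g\cos^2\theta\,d\theta=1/K$. Similarly, $\frac12|P_0-P_2|<\int\tilde g\sin^2\theta\,d\theta\le1/K$, by unimodality. Again $E\neq0$.

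For the Lorentzian with $\alpha=0$, the rhythm has $k^2=K(K-2\Delta)$, and the growth rate can be estimated. As $K\downarrow2\Delta$, Hurwitz's theorem gives a zero tending to $b\Delta/(1+b)$. Near this threshold, for $b$ of order one, the instability is thus as fast as the phase dynamics.

For large $k$ and $\Lambda\le k$, the first term of Eq. (16) is $1+O((\Lambda+\Delta)/k)$. Rescaling $\Omega$ by $k$ shows that the subtracted term is $2kg(k)\,[b\log(k/\Lambda)+O(1)]$. The difference changes sign at a zero satisfying

$$
\log\frac K\Lambda=\frac{\pi K}{2b\Delta}+O(1)\qquad(K\to\infty,\ b\text{ and }\Delta\text{ fixed}). \tag{19}
$$

Strong coupling makes this mode exponentially slow, but does not remove it.

## V. Conclusions

QSFA and spike-triggered SFA narrow the firing rates of an asynchronous, weakly heterogeneous population by the same factor. Their effects on a partially locked population can be opposite. QSFA acts as a reduction of heterogeneity and supports a stable rhythm. Under the assumptions of Theorem 1, slow spike-triggered adaptation leaves no stable periodic state near the neurons' frequency until the coupling is strong enough to lock them all.

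Earlier work has shown that adaptation can promote or destroy synchrony by changing the response of individual neurons, and that it can generate bursts in excitatory networks [11,12]. The mechanism found here is different. The phase response is unchanged in our limit, and the instability of the rhythm requires unlocked neurons. It also differs from models in which natural frequencies adapt toward the mean field [13], and from the singular effect of inertia at the onset of synchrony [14]. The stability determinant is due to Refs. [6,7,10]. What we add is the singular distribution produced by adaptation, the growing mode that it forces, and the transfer of that mode to the spiking network.

The results have clear limits. They concern linear stability, and the constant $c$ is neither explicit nor uniform in $K$. Equation (19) suggests that exponentially slow adaptation is needed at large $K$, and noise should smooth the singularity. Intermediate couplings at large phase lag are not covered. Neither is the strong instantaneous excitation studied in Ref. [4], whose equations remain exact for QSFA. Finally, we have not determined which attractor replaces the rhythm. An oscillation with wandering frequency and amplitude is a natural candidate.

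## Appendix A: Reduction of the spiking network

We prove the Lemma. Constants and $o(1)$ terms are uniform over almost all neurons.

### 1. Bounds and averaging

Let $\{\phi\}\in[0,2\pi)$ be $\phi$ modulo $2\pi$. The variable $\tilde w=w-\mu b\{\phi\}$ is continuous across spikes and obeys

$$
\dot{\tilde w}=\mu\big[\varepsilon(x-w)-b(\dot\phi-1)\big]=\varepsilon\mu\big[x-w-b(1-\cos\phi)(w+s)\big]. \tag{A1}
$$

Put $B=\max(m,\|s\|_\infty)$. The right side is at most $\varepsilon\mu(B-w)$ when $w>B$, and at least $-\varepsilon\mu(B+w)$ when $w<-B$. A trajectory bounded for all times therefore has $|w|\le B+2\pi b\mu$.

Counting spikes in Eq. (2) then gives $\|s\|_\infty\le C(1+\varepsilon\|s\|_\infty)$. Hence $s$ and $w$ are uniformly bounded, and $\dot\phi=1+O(\varepsilon)$. Pass to a subsequence along which $k,\hat s_0,\varpi$ converge. From now on, $k,x_0,\Omega,y_*$ refer to the limit.

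During one period, $\theta$ and $w$ change by $O(\varepsilon+\mu)$. At fixed $\theta$ and $w$, the period averages of $(1-\cos\phi)(w+s)-\varpi$ and $\sin\phi\,(w+s)$ are $y-k\sin\theta+o(1)$ and $-k\cos\theta+o(1)$. Gronwall's inequality gives the following window estimate.

**(W)** On any window of bounded slow duration, $y$ changes by $O(\mu)$. The phase stays within $o(1)$ of the solution of Eq. (7) with the same data at either endpoint, and $\log G=-\int k\cos\theta\,d\sigma+o(1)$.

### 2. Detunings and phases

Put $\tilde y=\tilde w+\hat s_0-\varpi$. Equation (A1) becomes

$$
d\tilde y/d\sigma=\mu\,[x+x_0-y-b\,d\theta/d\sigma+o(1)].
$$

Over a time $\ell$, a solution of Eq. (7) advances by $\ell\,\Omega(y)$, up to an error of at most $2\pi$. By (W), the increment of $\tilde y$ over such a window is

$$
\mu\ell\,[x+x_0-\tilde y-b\,\Omega(\tilde y)+e],\qquad |e|\le2\pi b/\ell+o(1).
$$

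The function $y+b\Omega(y)$ has slope at least one. Given $d>0$, choose $\ell$ so that eventually $|e|<d/2$. Whenever $|\tilde y-y_*|>d$, the next window moves $\tilde y$ toward $y_*$ by at least $\mu\ell d/2$. Every step is $O(\mu)$, and the trajectory is bounded in both time directions, so $|\tilde y-y_*|\le d+O(\mu)$ always. Thus $\sup_t|y(t)-y_*(x)|\to0$.

Fix $\rho>0$ and consider neurons with $|y_*|\le k-\rho$. Choose small, disjoint neighborhoods of the sink and the source of Eq. (7). By (W), a suitable whole number of periods takes every phase outside the source neighborhood into the sink neighborhood. The law of $(x,\theta)$ is the same at both times. So almost every such neuron lies in one of the two neighborhoods at every multiple of $T$.

A neuron cannot switch between them, since $\theta$ moves by $O(\varepsilon)$ per period. If it stayed near the source, $\chi/\varepsilon$ would be bounded below by a positive constant, which the hypothesis excludes. These neurons therefore stay near the sink.

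By (W) and periodicity, any weak limit of the law of $(x,\theta(0))$ is invariant under Eq. (7). For $|y_*|>k$, the only invariant measure is the Poisson kernel with mean $z$. Neurons with $|y_*|=k$ have zero mass. The law of $(x,\theta(0))$ thus converges to the one described in Section III.

On bounded time intervals, the spikes occur at $t^l=2\pi l-\theta(0)+O(\varepsilon)$. Equation (2) then gives $ik=\hat\kappa(1)Z$, which is Eq. (11).

### 3. Response of a single neuron

We claim that for every $\gamma>0$ there is $C$ such that, eventually along the sequence,

$$
G(t,t')\le Ce^{\gamma\varepsilon(t-t')}\qquad(t\ge t'). \tag{A2}
$$

The time-$\ell$ map of Eq. (7) acts on $e^{i\theta}$ as the Möbius transformation [15] with matrix $e^{\ell N}$, where

$$
N=\frac12\begin{pmatrix}iy&k\\k&-iy\end{pmatrix},\qquad N^2=\frac{k^2-y^2}{4}\,\mathrm{Id}.
$$

Its derivative on the circle is at most $\|e^{-\ell N}\|^2$. For $|y|\ge k-\rho$, this is at most $(1+C\ell)^2e^{\ell\sqrt{2k\rho}}$. Choose $\rho$ with $\sqrt{2k\rho}<\gamma$, and then $\ell$ so large that this bound is below $\frac12e^{\gamma\ell}$. By (W), $G\le e^{\gamma\ell}$ on each window.

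The same bound holds for $|y_*|\le k-\rho$, since those neurons stay near the sink, where $\cos\theta>0$. Multiplying over windows proves Eq. (A2).

Now prescribe $\delta s=e^{\varepsilon\Lambda t}v(\omega t)$, with $v$ continuous and $2\pi$-periodic, and with $\Lambda$ in a compact subset of $\operatorname{Re}\Lambda>2\gamma$. Use the norm $\|\xi\|=\sup_t|e^{-\varepsilon\Lambda t}\xi(t)|$. The first of Eqs. (5) becomes

$$
\xi(t)=\varepsilon\int_{-\infty}^tG(t,t')\,(1-\cos\phi)(\delta s+\delta w)\,dt'. \tag{A3}
$$

By Eq. (A2), $\|\xi\|\le C(\|v\|_\infty+\|\delta w\|)$. Spikes are at least $\pi$ apart, so the second of Eqs. (5) gives $\|\delta w\|\le C\mu^2\|\xi\|$. A Neumann series yields a unique solution, holomorphic in $\Lambda$. The contribution of $\delta w$ to it is $O(\mu^2)\|v\|_\infty$.

### 4. Collective Floquet exponents

Insert this solution into the third of Eqs. (5). By shift invariance, the result has the form $e^{\varepsilon\Lambda t}(\mathcal T_\Lambda v)(\omega t)$, where $\mathcal T_\Lambda$ is a holomorphic family of bounded operators on continuous periodic functions. A nonzero fixed vector of $\mathcal T_\Lambda$ makes $\varepsilon\Lambda$ a collective Floquet exponent.

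Put $p=-i\hat v_1$, $q=i\hat v_{-1}$ and $\Pi v=(\hat v_0,p,q)$. For bounded $t$, truncating Eq. (A3) at slow time $-\ell$ costs $O(e^{-\gamma\ell})\|v\|_\infty$. By (W), the remaining integral equals, up to $o(1)\|v\|_\infty$,

$$
\Xi_\ell=\int_{-\ell}^0\exp\Big(\Lambda\sigma-\int_\sigma^0k\cos\theta\Big)\Big[\hat v_0+\frac{pe^{-i\theta(\sigma)}-qe^{i\theta(\sigma)}}{2i}\Big]d\sigma .
$$

Here $\theta(\sigma)$ solves Eq. (7) with $y=y_*(x)$, so $\Xi_\ell$ is a bounded continuous function of $(x,\theta(0))$. We pass to the limiting law and then let $\ell\to\infty$. The dependence on $v$ is only through $\Pi v$, and $\kappa'$ is uniformly continuous. Therefore $\mathcal T_\Lambda$ converges in operator norm, locally uniformly in $\Lambda$, to

$$
(U_\Lambda\Pi v)(\psi)=2\pi\Big\langle\Xi_\infty\sum_l\kappa'\big(\psi+\theta(0)-2\pi l\big)\Big\rangle .
$$

The $n$th Fourier coefficient of this function is $in\hat\kappa(n)\langle\Xi_\infty e^{in\theta(0)}\rangle$. In particular, its mean is zero.

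To compute the coefficients $n=\pm1$ when $\hat v_0=0$, replace $-k\sin\theta$ in Eq. (7) by $\operatorname{Im}(he^{-i\theta})$, with $h$ time-dependent. The flow is again Möbius. For a point mass or a Poisson kernel, the mean of $e^{i\theta}$ therefore obeys

$$
dz/d\sigma=iyz+\tfrac12(h-\bar hz^2).
$$

Linearize about $h=k$ with $(\delta h,\delta\bar h)=(p,q)e^{\Lambda\sigma}$, and use $kz-iy=\Gamma$. Integrating over $x$ gives

$$
\langle i\Xi_\infty e^{i\theta(0)}\rangle=\tfrac12(P_0p-P_2q),\qquad
\langle -i\Xi_\infty e^{-i\theta(0)}\rangle=\tfrac12(P_0^*q-P_2^*p).
$$

Together with Eq. (3), this shows that $\det(\mathrm{Id}-\Pi U_\Lambda)=E(\Lambda)$.

Finally, put $\mathcal R_\Lambda=\mathcal T_\Lambda-U_\Lambda\Pi$, which tends to zero. The holomorphic functions

$$
\det\big[\mathrm{Id}-\Pi(\mathrm{Id}-\mathcal R_\Lambda)^{-1}U_\Lambda\big]
$$

converge locally uniformly to $E$. By Hurwitz's theorem, they have zeros converging to any given zero of $E$ with $\operatorname{Re}\Lambda>2\gamma$. A null vector $\mathbf e\ne0$ at such a zero gives $v=(\mathrm{Id}-\mathcal R_\Lambda)^{-1}U_\Lambda\mathbf e$, which satisfies $\Pi v=\mathbf e$ and $\mathcal T_\Lambda v=v$. Since $\gamma$ was arbitrary, the Lemma follows. ∎

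## Appendix B: Existence of partially locked states

Let $\alpha=0$ and $K_0<K<K_1$, with $g$ as in Theorem 1. By Section IV A, we can choose a rectangle $k_1\le k\le k_2$, $|x_0|\le x_1$, with $0<x_1<k_1$ and $k_2+x_1<m$, such that:

- $K\operatorname{Re}Z-k$ is positive on the side $k=k_1$ and negative on the side $k=k_2$;
- $\operatorname{Im}Z$ has the sign of $x_0$ on the sides $x_0=\pm x_1$.

We use the Kakutani–Fan–Glicksberg theorem [16]. It states that a map with closed graph, from a nonempty compact convex subset of a locally convex space to its nonempty convex subsets, has a fixed point.

The unknowns are a point $(k,x_0)$ of the rectangle, a function $F$ and a measure $\nu$. The function $F$ is real and $2\pi$-periodic, has no first harmonic, and has supremum norm and Lipschitz constant at most $C_\kappa$. These data prescribe the input

$$
s(t)=-2k\sin\omega t+F(\omega t),\qquad \varpi=(\hat F_0-x_0)/(1+b).
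$$

The measure $\nu$ is a probability on $\{(x,\phi,\tilde w):|\tilde w|\le W\}$ with $x$-marginal $g$. For large $W$, Eq. (A1) shows that the period map preserves this compact set. The map is continuous in state and parameters, because spikes are transversal crossings.

Fix a small $\rho>0$. Let $\mathcal M$ be the set of such measures that are invariant and give no mass to

$$
\{|x+x_0|<k-\rho,\ \cos\phi<0\}.
$$

The set $\mathcal M$ is convex. It has closed graph, since the excluded set is open jointly in state and parameters. To see that it is nonempty for small $\varepsilon,\mu$, start every neuron at $\tilde y=y_*(x)$, and at the sink when there is one. The window arguments of Appendix A 2, which use only bounds on the input, keep these trajectories out of the excluded set. Any limit of their Cesàro averages lies in $\mathcal M$.

To define an output for every $\nu$, weight each spike by $\vartheta(\omega t^l)$, where $\vartheta$ is the tent function of height one on $[0,4\pi]$. Repeat the weighted spikes with period $T$ and apply Eq. (2). For invariant $\nu$ this gives the true synaptic output, because the $2\pi$-translates of $\vartheta$ sum to one.

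Let $ih$ be the first Fourier coefficient of the output, and let $F^{\rm out}$ be what remains after removing the first harmonic. Both depend continuously on the unknowns. For small $\varepsilon$, spikes are at least $\pi$ apart, so a constant $C_\kappa$ depending only on $\kappa$ makes $F^{\rm out}$ admissible.

Apply the fixed-point theorem to

$$
k\mapsto\operatorname{Re}h,\qquad x_0\mapsto x_0-\operatorname{Im}h,\qquad F\mapsto F^{\rm out},\qquad \nu\mapsto\mathcal M,
$$

with the first two components clipped to the rectangle. At a fixed point, Appendix A 2 gives $h=KZ+O(\rho)+o(1)$, the source now being excluded by the definition of $\mathcal M$. For small $\rho,\varepsilon,\mu$, the sign conditions rule out the boundary of the rectangle. Hence $h=k$, the output equals the input, and the stationary two-sided extension of $\nu$ is a periodic state.

In this state, neurons with $|x+x_0|<k-\rho$ are locked, and those with $|x+x_0|>k+\rho$ are not. Both groups have positive mass. Moreover, $\varpi$ is bounded independently of $\rho$, and the proof of Eq. (A2) gives $\chi\le\varepsilon\,[\sqrt{2k\rho}+o(1)]$. Taking $\rho$ small makes (i) fail for the constant $c$ in (U). This completes the proof of Theorem 1. ∎
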